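# Optimal echoes in linear neural networks with bounded latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative feedback suppresses fluctuations in many physical systems, but causes oscillations when it arrives late. In neural networks, the compromise is set by the kernel that describes a neuron's response to a spike. Here we ask which kernel is best if all latencies lie between $d$ and $D=nd$, with $n$ an integer. We work in the linear theory of spike echoes, with one kernel common to all connections. We prove that every kernel can be replaced by a comb of pulses at $d,2d,\dots,nd$, with real weights that do not depend on the connectivity. The comb preserves stability and integral covariances in every network, and does not raise the highest spectral peak of any linear readout. For $n=2$, one kernel, with weights $2/3$ and $1/3$, is optimal for all networks. For $n\ge3$, no kernel is. We also obtain the exact limits on inhibitory population feedback over all kernels in the window. They grow exponentially in $n$ if only stability is required, exponentially in $\sqrt n$ if resonances are bounded, and quadratically if every weaker feedback must also be stable.

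## 1. Introduction

Inhibitory feedback keeps correlations in recurrent networks small [1, 2]. Combined with synaptic delays, it also generates fast oscillations [3]. Helias, Tetzlaff and Diesmann [4] describe both effects through the echo that a single spike evokes in the network. Their cross spectrum holds for an arbitrary causal response kernel. For a delayed exponential kernel, they find that the echo reverberates at integer multiples of the delay. They also show that, with synapses scaled as $1/\sqrt N$, the population starts to oscillate once the number $N$ of neurons is large enough.

In this theory, the shape of the kernel has no effect on integral covariances, but it decides whether the network is stable. This suggests a question. Given the shortest and the longest available latency, how should the response be distributed between them? In particular, is there any advantage in responding between the reverberations of the earliest pulse?

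Distributed delays are known to stabilize particular systems [5], and a single delay is the worst case at a given mean for scalar feedback [6]. The feedback strength has been optimized for a fixed kernel [7]. The closest optimization results concern discrete time, where the transfer function is a polynomial. Córdova and Ruscheweyh studied polynomials of given degree with values in a prescribed domain [8], including circular and slit domains [9]. Dmitrishin and Khamitova found the longest interval of stable gains for $n$ equally spaced delays [10], with Suffridge polynomials [11] as extremals. These works take the spacing as given, and so leave open whether other delays in the same window could do better.

Here we show that they cannot, for any connectivity, provided that all connections share the kernel and the longest latency is a multiple of the shortest. Optimization over all kernels then becomes a finite-dimensional problem. Bounds previously known for equally spaced delays become limits for every kernel in the window.

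## 2. Results

We consider a network with effective connectivity $\mathbf W$ and a response kernel $h$ common to all connections. A *kernel on $[d,D]$*, with $0<d\le D$, is a finite real measure on this interval with total mass one. It may contain pulses and may change sign. Its transfer function and the propagator are

$$H(z)=\int e^{-zt}\,h(dt),\qquad \mathbf P(z)=(\mathbf 1-H(z)\mathbf W)^{-1}.$$

We call the network *stable* if $\mathbf P$ is bounded on $\Re z\ge0$. For integrable kernels, this is the usual absence of poles. As in [4, 12], we treat the intrinsic spiking noise as white. The cross spectrum, including its diagonal, is then

$$\bar{\mathbf C}(\omega)=\mathbf P(i\omega)\,\mathbf r\,\mathbf P(i\omega)^*,\tag{1}$$

where $\mathbf r$ is the diagonal matrix of firing rates. All results below concern this linear model.

The object that controls both stability and resonance is the *range* of the kernel,

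$$\mathcal R(h)=\text{closure of }\{H(z):\Re z\ge0\}.$$

It is compact, connected and symmetric about the real axis, and it contains $0$ and $1$. The network is stable exactly when $\mathbf 1-q\mathbf W$ is invertible for all $q\in\mathcal R(h)$. In that case, the maximum principle gives the peak power of any readout vector $\mathbf x$ as

$$\sup_\omega\ \mathbf x^*\bar{\mathbf C}(\omega)\mathbf x=\max_{q\in\mathcal R(h)}\big\|\mathbf x^*(\mathbf 1-q\mathbf W)^{-1}\mathbf r^{1/2}\big\|^2.\tag{2}$$

The integral covariance $\bar{\mathbf C}(0)$ does not depend on the kernel, because $H(0)=1$. In these respects, a kernel with a smaller range is at least as good for all networks at once. Our main result is that we can always pass to a comb without enlarging the range.

**Theorem 1.** *Let $d=m\Delta$ and $D=n\Delta$, with $\Delta>0$ and integers $1\le m\le n$. For every kernel $h$ on $[d,D]$, there is a comb with real weights,*

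$$k(t)=\sum_{j=m}^n a_j\,\delta(t-j\Delta),\qquad \sum_j a_j=1,\qquad j\,a_j=(m+n-j)\,a_{m+n-j},\tag{3}$$

*such that $\mathcal R(k)\subseteq\mathcal R(h)$. Hence every network that is stable with $h$ is stable with $k$, has the same integral covariances, and has no larger peak power (2) in any readout.*

The range need not be convex or simply connected, so averaging the values of $H$ can lead out of it. Instead, we add to the kernel its mirror image in the window (Appendix A). This turns the upper bound on the latency into a condition on the values of an analytic function. The condition is periodic in frequency, and a theorem on polynomial hulls provides a periodic solution, which yields the comb (Appendix B).

For $D=nd$, we may take $\Delta=d$. The pulses then coincide with the reverberations of the first one, and (3) leaves only $\lceil n/2\rceil-1$ free parameters. For $n=2$ none remain, and

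$$k(t)=\tfrac23\,\delta(t-d)+\tfrac13\,\delta(t-2d)\tag{4}$$

is at least as good as every kernel on $[d,2d]$, in every network.

We next turn to the population dynamics of the excitatory–inhibitory network in [4]. Its connectivity has one nonzero eigenvalue, the feedback $L$, which we take to be negative. The echo has the transform $U=H/(1-LH)$. Relative to independent neurons, the power of the population-averaged recurrent input is multiplied by $|1-LH(i\omega)|^{-2}$. Slow fluctuations are therefore suppressed by the factor $(1-L)^{-2}$. In the following, stability refers to this population mode.

The first limit concerns how fast the echo can fade. It needs no condition on $D/d$ and is proved in Appendix C.

**Theorem 2.** *Let $h$ be a kernel on $[d,D]$ that is stable at feedback $L<0$. Let $\sigma$ be the supremum of the real parts of the poles of $U$. Then*

$$e^{\sigma d}\ge(1-L)^{d/D}-1,\qquad\text{and hence}\qquad 1-L<2^{D/d}.\tag{5}$$

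*If $D=nd$ and $1<1-L<2^n$, the first inequality is an equality for the stable nonnegative comb defined by $1-LH=(1+ce^{-dz})^n$, where $c=(1-L)^{1/n}-1$.*

Near this limit, the comb has large resonances, and it need not stay stable when the feedback is reduced. Theorem 1 lets us determine the exact cost of excluding either effect (Appendices D and E).

**Theorem 3.** *Let $h$ be a kernel on $[d,nd]$, with $n$ a positive integer, and let $L<0$.*

*(i) If the population is stable and $|1-LH(i\omega)|^{-1}\le G$ for all $\omega$, where $G>1$, then*

$$1-L\le\frac1G\cosh\!\Big((n+1)\operatorname{arcosh}G^{1/(n+1)}\Big).\tag{6}$$

*A nonnegative comb attains equality.*

*(ii) If the population is stable for every feedback in $[L,0]$, then*

$$|L|<\cot^2\frac{\alpha}{2},\qquad \alpha=\frac{\pi}{n+1}.\tag{7}$$

*This bound is approached by nonnegative combs whose weights tend to*

$$a_j=2\tan\frac\alpha2\,\Big(1-\frac{j}{n+1}\Big)\sin j\alpha,\qquad j=1,\dots,n.\tag{8}$$

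For large $n$ at fixed $G$, the logarithm of the bound (6) is asymptotic to $\sqrt{2n\log G}$. The bound (7) is asymptotic to $(2n/\pi)^2$.

These limits show that (4) has no counterpart for $n\ge3$. By Theorem 2, a kernel optimal for all networks would be stable for every $L\in(1-2^n,0]$. Then (7) would require $2^n\le\sin^{-2}(\alpha/2)$. But for $n\ge3$, concavity of the sine on $[0,\pi/8]$ gives $\sin^{-2}(\alpha/2)<0.43(n+1)^2<2^n$.

The kernel in [4] has an exponential tail, so it does not lie in a finite window. Theorem 2 nevertheless gives a bound for it. If the neuron has the time constant $\tau_e$ and the synaptic delays have any distribution on $[d,D]$, stability requires

$$1-L<\frac{2^{1+D/d}}{1-e^{-d/\tau_e}},\tag{9}$$

as shown in Appendix C. We do not claim that (9) is sharp.

## 3. Discussion

In a window $[d,nd]$, latencies between the multiples of $d$ improve neither stability nor peak power. This holds for arbitrary connectivity, including nonnormal matrices with complex eigenvalues. The reduction from kernels to combs is the main contribution of the present work.

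Within the class of combs, the results connect to known theory. The symmetry in (3) corresponds to the finding that extremal polynomials have their critical points on the unit circle [8]. For combs, (7) and (8) are due to [10], and (6) is a maximal range problem of the kind treated in [9]. We include short proofs of both. Theorem 2 adapts a classical argument from geometric function theory [13]. Its extremal polynomial is familiar from root optimization [14], and the constant in (5) appears in a bound for polynomials with vanishing power sums [15].

The shape of the kernel can matter considerably. For the exponential kernel with $d=1$ ms and $\tau_e=4.07$ ms, the criterion of [4] places the onset of oscillations at $|L|\approx7.0$. Its mean latency is $5.07$ ms. The comb (8) with $n=11$ has the shorter mean latency $4.89$ ms, yet moves the limit to $|L|\approx57.7$. If $L\propto\sqrt N$, the population mode can thus remain stable in a network about $67$ times larger. No kernel between $1$ and $11$ ms postpones the first instability further.

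Sharp pulses are not essential. In a comb, replace $e^{-\Delta z}$ by the transform of a probability density on $[\Delta,(1+\eta)\Delta]$. This gives an integrable kernel on $[d,(1+\eta)D]$ whose range is no larger, for any $\eta>0$. Also, since kernels may change sign, (5) and (7) cover excitatory and inhibitory sources with different kernels in the same window. If they contribute $L_{\rm e}$ and $L_{\rm i}$ to the feedback, take $h=(L_{\rm e}h_{\rm e}+L_{\rm i}h_{\rm i})/L$.

The extremal combs in Theorems 2 and 3 are nonnegative, but we have not shown that the comb in Theorem 1 can be chosen nonnegative whenever $h$ is. For rational noninteger $D/d$, Theorem 1 makes the problems in Theorem 3 finite-dimensional without solving them explicitly. Finally, how closely a spiking neuron can realize a prescribed kernel lies outside the linear model.

## Appendix A. Reflection of the kernel

Put $T=d+D$ and $p=e^{-Tz}$. The function

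$$S(z)=H(z)+p\,H(-z)$$

is the transform of the kernel plus its mirror image under $t\mapsto T-t$. Both are supported on $[d,D]$, and $S(0)=2$. For $|p|<1$, the real-linear map $q\mapsto q+p\bar q$ is invertible. So for $\Re z>0$ there is a unique $\beta$ with

$$S=\beta+p\bar\beta,\qquad \beta=\frac{S-p\bar S}{1-|p|^2}.\tag{A.1}$$

This coordinate is familiar from the geometry of the symmetrized bidisc [16].

**Lemma 1.** *We have $\beta(z)\in\mathcal R(h)$ for $\Re z>0$.*

*Proof.* Let $q\notin\mathcal R(h)$. The quotient

$$\frac{p\,(\bar q-H(-z))}{q-H(z)}$$

is bounded and holomorphic on the right half-plane. It has modulus one on the imaginary axis and tends to zero as $\Re z\to\infty$. Its modulus is therefore less than one for $\Re z>0$. In particular it is not $-1$, which means $S\ne q+p\bar q$. ∎

For combs, we choose the unit of time so that $\Delta=1$ and use the variable $w=e^{-z}$. Then $T=m+n$, $p=w^T$, and

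$$S(w)=\sum_{j=m}^n s_jw^j,\qquad s_j=s_{T-j}\in\mathbb R.\tag{A.2}$$

For any polynomial of this form, define $\beta$ on $|w|<1$ by (A.1), and set

$$Q_S=S-\frac wT S'=\sum_{j=m}^n\Big(1-\frac jT\Big)s_jw^j.$$

Pairing $j$ with $T-j$ gives $Q_S(1)=S(1)/2$. The coefficients of $Q_S$ have the symmetry in (3).

**Lemma 2.** *(a) If a polynomial $A$ of degree at most $T$ has no zeros in $|w|<1$, neither does $A-wA'/T$.*

*(b) If $S$ has the form (A.2) and $\beta$ takes its values in a closed set, then $Q_S$ maps the closed unit disc into that set.*

*Proof.* Part (a) is a case of Laguerre's theorem. Each zero $w_\ell$ of $A$ satisfies $\Re[w/(w-w_\ell)]<1/2$ for $|w|<1$. Summing gives $\Re(wA'/A)\le T/2$, so $wA'/A\ne T$. For (b), take $q$ outside the set and apply (a) to $A=q-S+\bar qw^T$. Here $A-wA'/T=q-Q_S$. ∎

## Appendix B. Construction of the comb

We use two published results.

*The Beltrami equation* [17]. Let $\nu$ be smooth and compactly supported in $\mathbb C$, with $|\nu|\le1$. For each $|p|<1$, there is a unique quasiconformal homeomorphism $\Psi_p$ of $\mathbb C$ with

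$$\partial_{\bar\zeta}\Psi_p=p\,\nu\,\partial_\zeta\Psi_p,\qquad \Psi_p(0)=0,\qquad \Psi_p(\zeta)=\zeta+O(1)\quad(\zeta\to\infty).$$

It is an orientation-preserving diffeomorphism, jointly smooth in $(p,\zeta)$ and holomorphic in $p$.

*Forstnerič's theorem* [18]. Let $\mathcal T\subset\mathbb C^2$ be a smooth torus fibred over a circle $|w|=\rho$, whose fibres are Jordan curves surrounding $0$. Its polynomial hull $\hat{\mathcal T}$ is the set of points at which the modulus of every polynomial is at most its maximum on $\mathcal T$. The boundary of $\hat{\mathcal T}$ over $|w|<\rho$ is a hypersurface foliated by graphs of holomorphic functions on that disc. Each of its points lies on exactly one holomorphic graph contained in it. These graphs extend continuously to $|w|=\rho$, where they lie in $\mathcal T$.

Set $\Delta=1$ and $\mathcal R=\mathcal R(h)$. Fix $0<\delta<\varepsilon\le1$.

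*Lifting to a disc.* Let $\Omega$ be the open $\varepsilon$-neighbourhood of $\mathcal R$, a bounded domain. Let $\varphi$ be the universal covering map from the unit disc onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By uniqueness, $\varphi$ commutes with conjugation. Since $\varphi'$ never vanishes, $\varphi$ is real and increasing on $(-1,1)$.

On $\Re z\ge\delta$, both $\beta$ and its gradient are $O(e^{-m\Re z})$, uniformly in $\Im z$. By Lemma 1, we can lift $\beta$ to a smooth function $\zeta$ with $\varphi(\zeta)=\beta$ and $\zeta=O(e^{-m\Re z})$. This lift is real for real $z$.

The images under $\beta$ of horizontal rays from $+\infty$ to the points of $\Re z\ge\delta$ have uniformly bounded length. They lie in $\mathcal R$, where the hyperbolic metric of $\Omega$ has density at most $2/\varepsilon$. Their lifts therefore have uniformly bounded hyperbolic length. Thus there is $R\in(0,1)$ with

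$$|\zeta(z)|\le R\qquad(\Re z\ge\delta).$$

*A holomorphic coordinate.* Choose a smooth radial cutoff $0\le\chi\le1$, compactly supported in the unit disc and equal to one near $|\zeta|\le R$. Let $\Psi_p$ correspond to $\nu=\chi\,\overline{\varphi'}/\varphi'$. Uniqueness gives $\Psi_{\bar p}(\bar\zeta)=\overline{\Psi_p(\zeta)}$. So for real $p$, the map $\Psi_p$ is real and increasing on $\mathbb R$.

Let $\xi(z)$ be any smooth function with $|\xi|\le R$, and let $p(z)$ be any holomorphic function with $|p|<1$. The chain rule gives

$$\begin{aligned}
\partial_{\bar z}\big[\varphi(\xi)+p\,\overline{\varphi(\xi)}\big]&=\varphi'(\xi)\,\big[\partial_{\bar z}\xi+p\,\nu(\xi)\,\overline{\partial_z\xi}\big],\\
\partial_{\bar z}\big[\Psi_p(\xi)\big]&=(\partial_\zeta\Psi_p)(\xi)\,\big[\partial_{\bar z}\xi+p\,\nu(\xi)\,\overline{\partial_z\xi}\big].
\end{aligned}\tag{B.1}$$

Neither prefactor vanishes. Hence $\varphi(\xi)+p\,\overline{\varphi(\xi)}$ is holomorphic if and only if $\Psi_p(\xi)$ is. Since $S$ is holomorphic, so is

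$$f(z)=e^{mz}\,\Psi_{e^{-Tz}}(\zeta(z))$$

on $\Re z>\delta$. It is continuous up to the boundary. It is bounded, because $\Psi_p(0)=0$ and $\zeta=O(e^{-m\Re z})$.

*A periodic solution.* Put $\rho=e^{-\delta}$ and

$$\mathcal T=\big\{(w,\;w^{-m}\Psi_{w^T}(\xi)):\ |w|=\rho,\ |\xi|=R\big\}.$$

Here we use that $m$ and $T$ are integers. This torus satisfies the hypotheses of Forstnerič's theorem and is invariant under conjugation of both coordinates.

For $\Re z=\delta$, the point $(e^{-z},f(z))$ lies on or inside a fibre curve, and thus in $\hat{\mathcal T}$. Any polynomial evaluated at $(e^{-z},f(z))$ is a bounded holomorphic function of $z$. By the maximum principle for the half-plane, these points lie in $\hat{\mathcal T}$ for all $\Re z\ge\delta$.

Let $w_0=e^{-\varepsilon}$, and let $u_0$ be the largest real number with $(w_0,u_0)\in\hat{\mathcal T}$. Since $f(\varepsilon)$ is real, $u_0\ge f(\varepsilon)$. The point $(w_0,u_0)$ is on the boundary of the hull. Let $\tilde f(w)$ define the unique boundary graph through it. The conjugate graph passes through the same point, so $\tilde f$ is real on the real axis. Define

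$$\tilde\zeta(w)=\Psi_{w^T}^{-1}\big(w^m\tilde f(w)\big).$$

We claim that $|\tilde\zeta|\le R$. For $|\xi|>R$, the holomorphic function $w^m\tilde f(w)-\Psi_{w^T}(\xi)$ has no zeros on $|w|=\rho$. By the argument principle, its number of zeros inside the circle is independent of $\xi$. That number is zero for large $|\xi|$, which proves the claim.

We can therefore set $\tilde\beta=\varphi(\tilde\zeta)$, with values in $\Omega$. By (B.1),

$$\tilde S(w)=\tilde\beta(w)+w^T\,\overline{\tilde\beta(w)}$$

is holomorphic on $|w|<\rho$. It has real Taylor coefficients and is $O(w^m)$ at zero. It is bounded by a constant independent of $\delta$ and $\varepsilon$. Since $\tilde f(w_0)\ge f(\varepsilon)$, monotonicity of $\Psi_{w_0^T}$ and $\varphi$ gives $\tilde\beta(w_0)\ge\beta(\varepsilon)$. Multiplying by $1+w_0^T$, we obtain

$$\tilde S(e^{-\varepsilon})\ge S(\varepsilon).\tag{B.2}$$

*Passing to a polynomial.* Let $\delta\to0$. By Montel's theorem, a subsequence converges to a function on the unit disc, again written $\tilde S=\sum s_jw^j$. It retains the preceding properties, except that $\tilde\beta$, recovered through (A.1), now takes values in the closure of $\Omega$. Hence

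$$\tilde S-w^T\overline{\tilde S}=(1-|w|^{2T})\,\tilde\beta$$

tends to zero uniformly as $|w|\to1$. Its Fourier coefficients give $s_j=s_{T-j}$ for every integer $j$, where $s_j=0$ for $j<m$. Thus $\tilde S$ is a polynomial of the form (A.2).

Now let $\varepsilon\to0$ along a subsequence on which the coefficients converge. The limiting polynomial has $\tilde\beta\in\mathcal R$, and (B.2) gives $\tilde S(1)\ge2$. By Lemma 2, $Q_{\tilde S}$ maps the closed disc into $\mathcal R$, with $Q_{\tilde S}(0)=0$ and $Q_{\tilde S}(1)\ge1$. Choose $x\in(0,1]$ with $Q_{\tilde S}(x)=1$. Then $Q_{\tilde S}(xw)$ is the transform of a comb of unit mass whose range lies in $\mathcal R$.

Finally, apply Lemma 1 and Lemma 2(b) to this comb. This preserves its mass, does not enlarge its range, and imposes the symmetry in (3). Theorem 1 follows. ∎

## Appendix C. Leading poles of the echo

Put $F=1-LH$. The argument uses only that $F-1$ is the transform of a finite real measure on $[d,D]$. Stability bounds $|F|$ below on $\Re z\ge0$. Since $F'$ is bounded on $\Re z\ge-1$, we have $\sigma<0$.

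The vertical translates of $F$ form a normal family, and each of their limits tends to $1$ as $\Re z\to\infty$. By Hurwitz's theorem, these limits have no zeros in $\Re z>\sigma$. It follows that $|F|$ is bounded away from zero on $\Re z\ge s$ for every $s>\sigma$.

The function $e^{-Dz}F(s-z)/F(s+z)$ is therefore bounded on the right half-plane. It has modulus one on the imaginary axis, and hence at most one inside. Differentiating its logarithmic modulus at the axis yields

$$\Re\,(F'/F)\ge-D/2\qquad(\Re z>\sigma).\tag{C.1}$$

Let $b=F^{d/D}-1$, with the branch that vanishes at $+\infty$, and put $\mu(x)=\sup_y|b(x+iy)|$. This function is continuous for $x>\sigma$. Since $b=O(e^{-d\Re z})$, the maximum principle shows that $e^{dx}\mu(x)$ is nonincreasing.

Suppose that $\mu(x_0)=1$ for some $x_0>\sigma$. After passing to a limit of vertical translates, (C.1) still holds, and

$$|b(x_0)|=1,\qquad |b(z)|\le e^{-d(\Re z-x_0)}\quad(\Re z\ge x_0).$$

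As in Jack's lemma [13], the vertical and horizontal derivatives at $x_0$ give $b'/b=-\kappa$ with real $\kappa\ge d$. Also $b(x_0)\ne-1$, since $F(x_0)\ne0$. At this point,

$$\Re\frac{F'}F=-\frac{D\kappa}{d}\,\Re\frac b{1+b}=-\frac{D\kappa}{2d}\le-\frac D2.$$

The harmonic function in (C.1) thus attains its minimum and equals $-D/2$ everywhere. This contradicts $F'/F\to0$ at $+\infty$.

Hence $\mu(x)<1$ for all $x>\sigma$, and $|b(0)|\le e^{dx}\mu(x)<e^{dx}$ for $\sigma<x<0$. Letting $x\to\sigma$ proves (5). For $F=(1+ce^{-dz})^n$, every zero has $e^{d\Re z}=c$, which gives equality. The weights of this comb are $\binom nj c^j/|L|>0$. ∎

To obtain (9), let $H=H_0/(1+\tau_ez)$, where $H_0$ is the transform of the delay distribution. Multiply $1-LH$ by $1-e^{-d(z+1/\tau_e)}$, which is bounded away from zero on $\Re z\ge0$. The ratio of this factor to $1+\tau_ez$ is the transform of $\tau_e^{-1}e^{-t/\tau_e}$ restricted to $[0,d]$. The product is therefore $1$ plus the transform of a real measure on $[d,D+d]$. Applying the preceding argument to it gives $(1-L)(1-e^{-d/\tau_e})<2^{1+D/d}$.

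## Appendix D. Feedback at limited resonance

Set $d=1$ and $T=n+1$. Both hypotheses in Theorem 3 say that $\mathcal R(h)$ avoids a certain set. By Theorem 1, we may therefore assume that $h$ is a comb. Lemma 1 gives, for $|w|<1$,

$$A(w):=1-LS(w)+w^T=B+w^T\bar B,\qquad B=1-L\beta\in1-L\mathcal R(h).\tag{D.1}$$

The polynomial $A$ has symmetric real coefficients, and $A(1)=2(1-L)$.

For part (i), put $\epsilon=1/G$ and $X=G^{1/T}$. The maximum principle gives $|B|\ge\epsilon$. Write

$$\frac{A(v^2)}{2v^T}=\Pi(y),\qquad y=\frac{v+v^{-1}}2.\tag{D.2}$$

Here $\Pi$ is a real polynomial of degree $T$, with the parity of $T$ and leading coefficient $2^{T-1}$. It satisfies $\Pi(1)=1-L$.

Every $y\notin[-1,1]$ corresponds to some $0<|v|<1$. If $\Pi(y)$ is real at such a point, solving (D.1) gives

$$B=\frac{2v^T}{1+|v|^{2T}}\,\Pi(y),$$

so $|\Pi(y)|>\epsilon$. Consequently, for real $\vartheta$, all roots $y_\ell(\vartheta)$ of $\Pi(y)=\epsilon\cos\vartheta$ lie in $[-1,1]$. Their sum is zero, by parity and $T\ge2$.

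We now compare Green functions, as in [19]. On $\mathbb C\setminus(-\infty,1]$, define

$$\Phi(y)=\log(2X)+\frac1{\pi T}\int_0^\pi\sum_{\ell=1}^T\log\big(y-y_\ell(\vartheta)\big)\,d\vartheta.$$

We use the identity

$$\frac1\pi\int_0^\pi\log|u+u^{-1}-2\cos\vartheta|\,d\vartheta=\big|\log|u|\big|,$$

with $u+u^{-1}=2\Pi(y)/\epsilon$. It shows that $\Re\Phi\ge0$, and that $\Pi=\epsilon\cosh(T\Phi)$ for $y>1$.

In the upper half-plane, $0<\Im\Phi<\pi$, so $\cosh\Phi$ has nonnegative imaginary part. It is real on $(1,\infty)$. Because the roots sum to zero, it equals $Xy+O(1/y)$ at infinity. Its Nevanlinna representation is therefore

$$\cosh\Phi(y)=Xy-\int\frac{\lambda(ds)}{y-s},$$

with a finite nonnegative measure $\lambda$ on $(-\infty,1]$. Thus $\cosh\Phi(y)\le Xy$ for $y>1$. Letting $y\to1$ proves (6).

For equality, take $\Pi(y)=\epsilon\,\mathrm{Ch}_T(Xy)$, where $\mathrm{Ch}_j(\cos t)=\cos jt$. This is the Dolph–Chebyshev construction [20]. Define $L=1-\Pi(1)$, and define $A$ and $S$ by (D.2) and (D.1).

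The operator $y\partial_y$ maps each $\mathrm{Ch}_j$ to a nonnegative combination of Chebyshev polynomials, by the expansion of $j\cos t\,\sin jt/\sin t$ in cosines. The dilation $\exp(\log X\;y\partial_y)$ therefore does the same. So $A$ has nonnegative coefficients. Since $X>1$, it differs from $1+w^T$. Hence $L<0$, the coefficients of $S$ are nonnegative, and $S(1)=2$.

For $|q|<\epsilon$ and $w=e^{it}$, we have

$$A-q-\bar qw^T=2e^{iTt/2}\Big[\epsilon\,\mathrm{Ch}_T\big(X\cos\tfrac t2\big)-\Re\big(qe^{-iTt/2}\big)\Big].$$

The bracket changes sign $T$ times on $(0,2\pi)$, so all zeros of this polynomial lie on the unit circle. By Lemma 2(a), $1-LQ_S\ne q$ in the open disc. The nonnegative comb $Q_S$ thus satisfies $|1-LQ_S|\ge1/G$ on the closed disc, and it attains (6). ∎

## Appendix E. Feedback before the first instability

Under the hypothesis of part (ii), the set $1-L\mathcal R(h)$ avoids $(-\infty,0]$. Consider

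$$V(w)=\frac{A(w)}{1+w^T}.$$

By (D.1), $V$ equals $B$ whenever $V$ is real. Hence $V$ avoids $(-\infty,0]$ in the open disc. Its principal logarithm is holomorphic there and vanishes at $w=0$.

The function $V$ is rational and real on the unit circle. The boundary value $\theta(t)$ of $\arg V$ at $e^{it}$ is therefore piecewise constant. It is odd, satisfies $|\theta|\le\pi$, and vanishes near $t=0$ because $V(1)=1-L>0$. As $t$ increases, $\theta$ jumps downward at zeros and upward at poles. There is no pole for $0<t<\alpha=\pi/T$, so $\theta\le0$ on that interval. The Schwarz integral formula gives

$$\log(1-L)=\frac1\pi\int_0^\pi\theta(t)\cot\frac t2\,dt\le\int_\alpha^\pi\cot\frac t2\,dt=-2\log\sin\frac\alpha2.$$

Thus $|L|\le\cot^2(\alpha/2)$. Since $\mathcal R(h)$ is compact, the hypothesis also holds for a slightly more negative $L$. The inequality is therefore strict.

For sharpness, put $\Lambda=\cot^2(\alpha/2)$ and take

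$$V(w)=\frac{(1+w)^2}{1-2w\cos\alpha+w^2}=1+2\cot\frac\alpha2\sum_{j\ge1}w^j\sin j\alpha.$$

For $0<|w|<1$, this equals $(J+1)/(J-\cos\alpha)$ with $J=(w+w^{-1})/2\notin[-1,1]$. So $V$ avoids $(-\infty,0]$ in the open disc.

The poles of $V$ are zeros of $1+w^T$. Hence $(1+w^T)V=1+\Lambda S+w^T$, where $S$ has the form (A.2), with

$$s_j=2\tan\frac\alpha2\,\sin j\alpha,\qquad S(1)=2.$$

The comb $Q_S$ has the weights (8). Applying Lemma 2(a) to $(1+w^T)(V-q)$, for each $q\le0$, shows that $Q_S$ avoids $(-\infty,-1/\Lambda]$ in the open disc. For $0<x<1$, the nonnegative comb $Q_S(xw)/Q_S(x)$ is therefore stable for every feedback in $[-\Lambda Q_S(x),0]$. Letting $x\to1$ completes the proof. ∎

## References

[1] Renart A et al 2010 *Science* **327** 587

[2] Tetzlaff T, Helias M, Einevoll G T and Diesmann M 2012 *PLoS Comput. Biol.* **8** e1002596

[3] Brunel N and Hakim V 1999 *Neural Comput.* **11** 1621

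[4] Helias M, Tetzlaff T and Diesmann M 2013 Echoes in correlated neural systems *New J. Phys.* **15** 023002

[5] Atay F M 2003 *Phys. Rev. Lett.* **91** 094101

[6] Bernard S and Crauste F 2014 Optimal linear stability condition for scalar differential equations with distributed delay, arXiv:1405.7333

[7] Kadmon J, Timcheck J and Ganguli S 2020 Predictive coding in balanced neural networks with noise, chaos and delays, arXiv:2006.14178

[8] Córdova A and Ruscheweyh S 1989 On maximal ranges of polynomial spaces in the unit disk *Constr. Approx.* **5** 309

[9] Córdova A and Ruscheweyh S 1988 On maximal polynomial ranges on circular domains *Complex Variables* **10** 295; 1990 On the maximal range problem for slit domains *Lecture Notes in Math.* **1435** 33

[10] Dmitrishin D and Khamitova A 2013 Methods of harmonic analysis in nonlinear dynamics *C. R. Math.* **351** 367; see also Dmitrishin D, Khamitova A, Korenovskyi A and Stokolos A, arXiv:1408.0163

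[11] Suffridge T J 1969 On univalent polynomials *J. London Math. Soc.* **44** 496

[12] Hawkes A G 1971 *J. R. Stat. Soc.* B **33** 438

[13] Jack I S 1971 *J. London Math. Soc.* (2) **3** 469; Miller S S and Mocanu P T 2000 *Differential Subordinations* (New York: Dekker)

[14] Blondel V D, Gürbüzbalaban M, Megretski A and Overton M L 2012 *IEEE Trans. Autom. Control* **57** 3078

[15] Carneiro E and Vaaler J D 2010 Some extremal functions in Fourier analysis II *Trans. Amer. Math. Soc.* **362** 5803

[16] Agler J and Young N J 2004 *J. Geom. Anal.* **14** 375

[17] Ahlfors L and Bers L 1960 *Ann. Math.* **72** 385; for smooth dependence, Earle C J and Schatz A 1970 *J. Differential Geom.* **4** 169

[18] Forstnerič F 1988 Polynomial hulls of sets fibered over the circle *Indiana Univ. Math. J.* **37** 869; see also Słodkowski Z 1989 *Ann. Scuola Norm. Sup. Pisa* (4) **16** 367

[19] Baernstein A, Laugesen R S and Pritsker I E 2011 Moment inequalities for equilibrium measures in the plane *Pure Appl. Math. Q.* **7** 51

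[20] Dolph C L 1946 *Proc. IRE* **34** 335
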